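\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ERS}{E_{\rm RS}}
\newcommand{\Eb}{E_{\rm best}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcY}{\mathcal{Y}}

\begin{document}
\title{The reliability exponent of Gallager codes of large fixed
connectivity above the critical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error exponent of the \emph{best} regular low-density
parity-check code on the binary symmetric channel, for large fixed
connectivity and rates strictly between the critical rate and capacity. We
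prove a sphere-packing bound that holds for every such code. On one side of an
explicit curve in the rate--noise plane, the best exponent equals the replica
symmetric value exactly. On the other side, codes with planted cycles do
strictly better. There, outside a countable family of curves, we express the
leading term of the excess through an extremal problem on graphs, which we
solve when the relevant cycles are triangles.
\end{abstract}

\section{Introduction}

Most of what is known about optimal decoding of low-density parity-check
(LDPC) codes concerns codes drawn at random. For codes without a sparsity
constraint this loses nothing at high rates: above the critical rate, the
random coding exponent meets the sphere-packing bound~\cite{gallager68,sgb}.
Whether random codes remain best when the connectivity is fixed is a different
question, and it requires a converse that is sensitive to the connectivity.

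Lower bounds on the exponent of LDPC ensembles go back to
Gallager~\cite{gallager63}; see also~\cite{miller}. Values believed to be exact
have been computed by the replica and cavity methods~\cite{ksns,smsk,mora}. The
converses for arbitrary sparse codes in~\cite{gallager63,bklm,wiechman} concern
the achievable rate and treat the syndrome bits one at a time. The sharper
interpolation bounds~\cite{montanari} use the randomness of the graph. We know
of no published converse that matches the exponent of any code of fixed
connectivity on the binary symmetric channel (BSC).

Skantzos, van Mourik, Saad and Kabashima~\cite{smsk} distinguish the
\emph{average} exponent of an ensemble from the \emph{reliability} exponent of
its best members. They propose to reach the latter through the $r$th moment of
the error probability over the ensemble. At infinite connectivity they find
that the two agree except at low rates. They leave the case of finite
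connectivity open.

In this paper we treat that case for large fixed connectivity, above the
critical rate. There are two phases. In the first, which contains all rates
below $0.557$, no code beats the replica symmetric exponent of~\cite{smsk}, and
random codes attain it. In the second, the best codes have a positive density
of short cycles and beat every sequence of codes of growing girth. No fixed
moment $r\le1$ of the expurgated ensemble detects this gain.

Several of our tools are borrowed. The change of measure in the converse is the
classical one~\cite{sgb,haroutunian}, here with a correlated noise law adapted
to the code. Polymer expansions were combined with graph expansion for LDPC
codes by Macris and Vuffray~\cite{macris}, who obtained the conditional entropy
of random codes at high noise. The decomposition of a replicated ring in
section~\ref{sec:ring} appears in the physics literature~\cite{weigt,lucibello};
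we derive it from a trace formula of Ruelle's type~\cite{ruelle}. For other
models, extremality of the tree among regular graphs is studied
in~\cite{ruozzi,csikvari}.

Section~\ref{sec:def} gives the definitions and the results.
Section~\ref{sec:general} proves the sphere-packing bound, which is evaluated
for one cycle in section~\ref{sec:ring} and for arbitrary graphs in
section~\ref{sec:all}. Section~\ref{sec:average} constructs matching codes, and
section~\ref{sec:disc} discusses what remains open.

\section{Definitions and results}\label{sec:def}

Fix a rational design rate $R\in(0,1)$, put $\alpha=1-R$, and let $k$ and
$j=\alpha k$ be integers. A regular $(k,j)$ code is given by a binary
$M\times N$ matrix $H$, $M=\alpha N$, with $k$ ones per row and $j$ per column.
Let $P_p$ be the law of BSC noise $n\in\{0,1\}^N$ with flip rate $p<1/2$. The
block error probability of optimal decoding is
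$P_e(H)=1-\sum_s\max_{n:Hn=s}P_p(n)$. The \emph{reliability exponent} is
\[
\Eb=\lim_{N\to\infty}-\frac1N\log\min_H P_e(H),
\]
where $N$ runs through the multiples of $k$. All statements about $\Eb$ hold for
both the upper and the lower limit. Logarithms are natural, and $h$ is the
binary entropy.

The \emph{length} of a cycle in the Tanner graph $G$ of $H$ is its number of
checks, which is half its number of edges. Let $N_\ell$ count the cycles of
length $\ell$. A sequence of codes is \emph{locally tree-like} if
$N_\ell=o(N)$ for every $\ell$.

For $\rho\in[0,1]$ put
\[
Z_\rho=p^{\frac1{1+\rho}}+(1-p)^{\frac1{1+\rho}},\quad
x=p^{\frac1{1+\rho}}/Z_\rho,\quad \theta=1-2x,\quad u=\theta^{-2}-1,\quad
t=\theta^k,
\]
and $e_0(\rho)=\rho\alpha\log2-(1+\rho)\log Z_\rho$. Then
$e_0'=\alpha\log2-h(x)$ and $e_0''<0$. \emph{We assume throughout that $R$ lies
strictly between the critical rate and capacity.} This means that $e_0$ is
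maximal at some $\rho_0\in(0,1)$. At $\rho_0$ the value of $x$ is the
Gilbert--Varshamov distance, so the corresponding $\theta_0$ and $u_0$ depend
only on $R$.

Define laws $\pi_d$ on $[-1,1]$, starting from $\pi_0=\delta_\theta$, as
follows. Let $m_i$ be independent with law $\pi_d$, and let $z$ be a uniform
sign. Let $y_i$ be independent copies of $zm_1\cdots m_{k-1}$, and put
\[
A_s^\pm=\tfrac{1+\theta}2\prod_{i\le s}(1+y_i)\pm
\tfrac{1-\theta}2\prod_{i\le s}(1-y_i).
\]
Then $\pi_{d+1}$ is the law of $A_{j-1}^-/A_{j-1}^+$, reweighted by
$(A^+_{j-1})^{1+\rho}$. Set
\begin{align}
\alpha\psi(\rho)&=\lim_{d\to\infty}\Big[\log\E(A_j^+)^{1+\rho}
-\alpha(k-1)\log\E(1+zm_1\cdots m_k)^{1+\rho}\Big],\label{eq:rs}\\
\ERS&=\max_{0\le\rho\le1}\,[e_0(\rho)-\alpha\psi(\rho)].\notag
\end{align}
We show below that the limit exists for large $k$. Up to sign and a gauge
transformation, this is the replica symmetric expression of~\cite{smsk}, with
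their $\lambda$ equal to $\rho$ and their $\beta$ equal to $1/(1+\rho)$.

Finally, let
\[
\Gamma_\ell=(u_0+2\rho_0)^\ell+\rho_0(u_0+\rho_0-1)^\ell
-\tfrac12(1+\rho_0)(2-\rho_0)u_0^\ell .
\]
Let $\tau_\ell(k,j)$ be the supremum of $N_\ell/N$ over all Tanner graphs with
$N$ variables of degree at most $j$, with $\alpha N$ checks of degree at most
$k$, and with no cycle shorter than $\ell$. Disjoint cycles give
$\tau_\ell\ge\alpha/\ell$. We write $o_k(1)$ for a quantity that vanishes as
$k\to\infty$.

\begin{theorem}[Reliability exponent]\label{thm:main}
Fix $R$ and $p$ with $0<\rho_0<1$, and let $k\ge k_0(R,p)$.
\begin{enumerate}
\item[(i)] If $2u_0+3\rho_0>1$, then $\Eb=\ERS$. Every sequence of codes that
attains this exponent is locally tree-like.
\item[(ii)] If $2u_0+3\rho_0<1$, then $\Eb>\ERS$. There is a least $\ell\ge3$
with $\Gamma_\ell\le0$, and it is odd. If $\Gamma_\ell\ne0$, then
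\[
\Eb-\ERS=(1+o_k(1))\,|\Gamma_\ell|\,(u_0\theta_0^{2k})^\ell\,\tau_\ell(k,j).
\]
Moreover $\tau_3(k,j)=(1+o_k(1))\,j^3k/6$.
\end{enumerate}
The same holds if the minimum defining $\Eb$ is taken over all $M\times N$
matrices with row weight $k$ and column weights at most $k^2$.
\end{theorem}

For $R<0.557$ we have $u_0>1/2$, so case (i) applies. For example, at $R=1/2$
it covers $0.016\le p\le0.11$. The point $R=0.9$, $p=0.01$ belongs to case (ii)
with $\ell=3$.

\begin{theorem}[Ensemble moments]\label{thm:av}
Fix $R$ and $p$ with $0<\rho_0<1$. There is $\omega>0$ such that the following
holds for $k\ge k_0(R,p)$. Let $H$ be a uniformly random regular $(k,j)$
matrix, and let $\mcE$ be the event that its minimum distance exceeds
$\omega N$. Then $\Pr(\mcE)\to1$, and for every real $r\le1$ with $r\ne0$,
\[
Q_r:=\lim_{N\to\infty}\frac1{Nr}\log\E[P_e(H)^r\mid\mcE]=-\ERS .
\]
No locally tree-like sequence of regular $(k,j)$ codes has an exponent above
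$\ERS$.
\end{theorem}

In the proofs, $k$ is taken large first, and then $N\to\infty$. The positive
constants $c,C$ do not depend on $k$ or $N$. Since $\theta$ stays in a compact
subset of $(0,1)$, the parameter $t$ is exponentially small in $k$.

\section{Reliability exponent -- a general bound}\label{sec:general}

\subsection{Cluster expansion}

Two checks are \emph{adjacent} if they share a variable. Put $D=k^3$. Each
check has fewer than $D$ neighbours, and lies in at most $(eD)^{m-1}$ connected
sets of size $m$. We repeatedly absorb factors $D^{O(m)}$ into a small power of
$t^{-m}$.

The \emph{M\"obius transform} of a set function $\Phi$ is the function $\phi$
with $\Phi(T)=\sum_{S\subseteq T}\phi(S)$. A set function $K$ is
\emph{multiplicative} if $K(S)$ is the product of its values on the connected
components of $S$.

\begin{lemma}\label{lem:cluster}
Let $\kappa\le D^{-4}$. Complex values are allowed.
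\begin{enumerate}
\item[(a)] Let $K$ be multiplicative with $|K(S)|\le\kappa^{|S|}$. Then
$\log\sum_{S\subseteq T}K(S)$ is analytic in the weights. Its M\"obius
transform $\phi$ is supported on non-empty connected sets, and
$|\phi(S)|\le(D^3\kappa)^{|S|}$.
\item[(b)] Let $\phi$ be supported on non-empty connected sets, with
$|\phi(S)|\le\kappa^{|S|}$. Then the M\"obius transform $K$ of
$\exp\sum_{S\subseteq T}\phi(S)$ is multiplicative, and
$|K(S)|\le(D^3\kappa)^{|S|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the Koteck\'y--Preiss theorem~\cite{kp} in the following form.
Suppose that $\sum_{S'}|K(S')|e^{|S'|}\le|S|$ for each connected $S$, the sum
being over connected $S'$ that meet or are adjacent to $S$. Then the logarithm
is analytic, additive over components, and at most $|T|$ in modulus.

The hypothesis holds when $|K(S)|\le D^{-2|S|}$, and in that case
$|\phi(S)|\le2^{|S|}|S|\le4^{|S|}$. Apply this to $K(S)\prod_{a\in S}\zeta_a$
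with $|\zeta_a|\le D^{-2}/\kappa$. The transform $\phi(S)$ vanishes if
$\zeta_a=0$ for some $a\in S$. Schwarz's lemma in each $\zeta_a$ gives the
bound.

(b) $K(S)$ is the sum of $\prod_i(e^{\phi(S_i)}-1)$ over the families of
distinct connected sets with union $S$. This is multiplicative, and
\[
|K(S)|\le(D^2\kappa)^{|S|}\prod_{S'\subseteq S\ \rm connected}(1+2D^{-2|S'|})
\le(eD^2\kappa)^{|S|}.\qedhere
\]
\end{proof}

For a set $T$ of checks, let $V(T)$ be the set of its variables, and let $G[T]$
be the subgraph formed by all edges at $T$. Let $\partial T$ be the set of
variables of odd degree in $G[T]$. Write $z_a=(-1)^{(Hn)_a}$ and
$z^T=\prod_{a\in T}z_a$. We denote by $\bra\cdot\ket$ the average over
$n\sim P_x$, and by $\bra\cdot\ket_0$ the average over independent uniform signs
$z_a$. Put
\[
\mu(T)=\bra z^T\ket=\theta^{|\partial T|},\qquad
L_T(z)=\sum_{S\subseteq T}\mu(S)z^S .
\]
Thus $L_T$ is the density of the syndrome on $T$ relative to the uniform law.

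Under either average, different components of a set of checks are independent.
Applying (b), averaging, and then applying (a) gives the following rule.
\begin{quote}
$(*)$ Let $v_S$, for connected $S$, be functions of $(z_a)_{a\in S}$ with
$|v_S|\le\kappa^{|S|}$ and $\kappa\le D^{-7}$. Then, for either average, the
M\"obius transform of $\log\bra\exp\sum_{S\subseteq T}v_S\ket$ is supported on
connected sets and bounded by $(D^6\kappa)^{|S|}$.
\end{quote}

Call $T$ \emph{sparse} if $k|S|-|V(S)|\le k|S|/200$ for all $S\subseteq T$.
Then $\mu(S)\le t^{0.99|S|}$ for all $S\subseteq T$. If $G[T]$ has at most one
cycle, then $T$ is sparse. On sparse sets, let $w_S(z)$ and $\lambda(S)$ be the
M\"obius transforms of $\log L_T$ and $\log\bra L_T^{1+\rho}\ket_0$. We have
\begin{equation}\label{eq:wl}
|w_S|\le t^{0.98|S|},\qquad|\lambda(S)|\le t^{1.94|S|}.
\end{equation}
The first bound is Lemma~\ref{lem:cluster}(a). For the second, replace $z_a$ by
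$\zeta_az_a$ with $|\zeta_a|\le t^{-0.97}$. Then $|\lambda(S)|\le1$ by (a) and
$(*)$. For each $a\in S$, the function $\lambda(S)$ is even in $\zeta_a$ and
vanishes at $\zeta_a=0$. Schwarz's lemma for a double zero gives the bound.

\subsection{The tree}

On the infinite $(k,j)$ tree, the recursion for $\pi_d$ sums out a subtree of
depth $d$ in $\bra L^{1+\rho}\ket_0$. The two logarithms in~\eqref{eq:rs} are
therefore the changes of $\log\bra L^{1+\rho}\ket_0$ on adding, respectively,
the $j$ checks at a variable $v$ and a single check $a$. By~\eqref{eq:wl} they
converge to $\sum_{T:\,v\in V(T)}\lambda(T)$ and $\sum_{T\ni a}\lambda(T)$.
Double counting turns the first sum into
$\alpha\sum_{T\ni a}\lambda(T)|V(T)|/|T|$. Since $|V(T)|=(k-1)|T|+1$, we obtain
\begin{equation}\label{eq:psi}
\psi=\sum_{T\ni a}\frac{\lambda(T)}{|T|}=\tfrac12\rho(1+\rho)t^2+O(t^3).
\end{equation}
Say that $\rho$ is \emph{near} $\rho_0$ if $|\rho-\rho_0|\le e^{-ck}$. In that
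case $t=(1+o_k(1))\theta_0^k$. By~\eqref{eq:psi}, a maximiser $\rho_*$ in the
definition of $\ERS$ is near $\rho_0$.

For any finite connected $T$, consider the finite connected check sets
$\tilde T$ in the universal cover of $G[T]$ that project onto $T$. Let
$\tilde\lambda(T)$ be the sum of $\lambda(\tilde T)$ over these sets, counted
modulo deck transformations. Then $|\tilde\lambda(T)|\le t^{1.9|T|}$, and
$\tilde\lambda(T)=\lambda(T)$ if $G[T]$ is a tree. No non-trivial deck
transformation preserves a non-empty finite set. Choosing one lift $\tilde a$
of each check $a$ therefore gives
\begin{equation}\label{eq:cover}
\sum_{T}\tilde\lambda(T)=\sum_a\sum_{\tilde T\ni\tilde a}
\frac{\lambda(\tilde T)}{|\tilde T|}.
\end{equation}
For a regular graph the right side is $M\psi$.

\subsection{Sphere packing}

A \emph{double pair} is a pair of checks that share at least two variables. We
approximate the log-density of the syndrome by $W=\sum_{T\ \rm connected}v_T$,
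where
\[
v_T=\begin{cases}
w_T&\text{if $T$ is sparse and contains no double pair},\\
sut^2z^T&\text{if $T$ is a double pair sharing $s$ variables},\\
t^{2.9}z^T&\text{if $|T|=3$ and $T$ contains a double pair},\\
t^{3.8}z^T&\text{if $|T|=4$ and $T$ contains a double pair},\\
0&\text{otherwise.}
\end{cases}
\]
Then $|v_T|\le t^{0.94|T|}$ and $|W|\le Mt^{0.9}$. Define
\[
\Psi=(1+\rho)\log\bra e^{\rho W}\ket-\rho\log\bra e^{(1+\rho)W}\ket_0 .
\]
Let $\chi$ be the M\"obius transform of the same expression with $W$ replaced
by $\sum_{S\subseteq T}v_S$. By $(*)$, $|\chi(T)|\le t^{0.92|T|}$. If $T$ is
sparse and has no double pair, then $\chi(T)=\lambda(T)$, because
$\bra L_T^\rho\ket=\bra L_T^{1+\rho}\ket_0$. Hence
\begin{equation}\label{eq:Delta}
\Psi-M\psi=\sum_{T\ \rm connected}\Delta(T),\qquad
\Delta(T)=\chi(T)-\tilde\lambda(T).
\end{equation}
The term $\Delta(T)$ depends only on $G[T]$, and vanishes when $G[T]$ is a
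tree.

\begin{proposition}\label{prop:sp}
For large $N$ and every $H$, there is a $\rho$ near $\rho_0$ such that
\[
P_e(H)\ge\tfrac12\exp\big[-Ne_0(\rho)+\Psi-2N^{2/3}\big].
\]
\end{proposition}

\begin{proof}
Introduce a noise law and a syndrome law,
\[
P^*(n)=\frac{P_x(n)e^{\rho W}}{\bra e^{\rho W}\ket},\qquad
U^*(z)=\frac{2^{-M}e^{(1+\rho)W}}{\bra e^{(1+\rho)W}\ket_0},
\]
and put $Y(n)=\log[U^*(z(n))/P^*(n)]$. Since
$P_p=Z_\rho^{(1+\rho)N}P_x^{1+\rho}$, we have the identity
\begin{equation}\label{eq:id}
P_p(n)=P^*(n)\exp[-Ne_0(\rho)+\Psi-\rho Y(n)].
\end{equation}

The density of $P^*$ relative to $P_x$ is at most $e^{2Mt^{0.9}}$. By
Hoeffding's inequality, the mean weight under $P^*$ is $N(x+O(t^{0.4}))$. So
the mean of $Y$ is $N[h(x)-\alpha\log2+O(t^{0.4})]$. This mean is continuous in
$\rho$, is below $-cN$ at $\rho=0$, and is above $cN$ at $\rho=1$. Choose
$\rho$ so that it equals $N^{2/3}$. This $\rho$ is near $\rho_0$.

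Next we bound the variance of $Y$. Consider $\log\bra e^{sW}\ket$ with $W$
fixed, with complex $|s|\le2$, and with a complex flip rate within $1/k$ of $x$.
The complex flip rate multiplies the bound on the averaged weight of a set $S$
by at most $(1+2/k)^{k|S|}$. The proof of $(*)$ therefore shows that the
function is analytic and bounded by $M$. By Cauchy's estimates, $W$ and the
weight $|n|$ have variances $O(N)$ under $P^*$, for fixed $k$ and uniformly in
$H$. As $Y$ is affine in $W$ and $|n|$, it follows that
$P^*(2\le Y\le2N^{2/3})\to1$.

The correctly decoded noise vectors have distinct syndromes. Those with
$Y\ge2$ thus have total $P^*$-mass at most $e^{-2}\sum_zU^*(z)=e^{-2}$. Hence
the wrongly decoded vectors with $Y\le2N^{2/3}$ have mass at least $1/2$. Sum
\eqref{eq:id} over them.
\end{proof}

\section{An exactly solvable case: a single cycle}\label{sec:ring}

For $\ell\ge3$, let $G_\ell$ be the infinite connected regular Tanner graph
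whose only cycle has length $\ell$. Put
$\Delta_\ell=\sum_{T\subset G_\ell}\Delta(T)$. Only sets containing the cycle
contribute, so the series converges absolutely.

\begin{lemma}\label{lem:sign}
If $2u_0+3\rho_0\ge1$, then $\Gamma_\ell>0$ for all $\ell\ge3$. Otherwise
$\Gamma_\ell>0$ for even $\ell$, and $\Gamma_\ell<0$ for all large odd $\ell$.
\end{lemma}

\begin{proof}
Drop the subscript $0$, and put $a=u+2\rho$ and $b=u+\rho-1$. Then
\[
\frac{\Gamma_\ell}\rho=\frac{a^\ell-u^\ell}{\rho}-\frac{1-\rho}2u^\ell+b^\ell
\ \ge\ 2a^{\ell-1}+2(\ell-1)u^{\ell-1}-\frac{u^\ell}2+b^\ell .
\]
If $u\ge1$, the right side is positive because
$b^\ell\ge(u-1)^\ell\ge u^\ell-\ell u^{\ell-1}$. If $u<1$, it is positive
whenever $b^\ell\ge-a^{\ell-1}$. This holds for even $\ell$. Since $b>-1$, it
also holds when $-b\le a$, which is the condition $2u+3\rho\ge1$. If instead
$-b>a$, the term $b^\ell$ dominates $\Gamma_\ell$ for large $\ell$.
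\end{proof}

\begin{lemma}\label{lem:ring}
Let $\rho$ be near $\rho_0$. Then $|\Delta_\ell|\le(Ct^2)^\ell$ for all
$\ell\ge3$, and $\Delta_\ell=(ut^2)^\ell(\Gamma_\ell+o_k(1))$ for each fixed
$\ell$. If $2u_0+3\rho_0>1$, then $\Delta_\ell\ge(ct^2)^\ell$ for all
$\ell\ge3$ simultaneously.
\end{lemma}

\begin{proof}
\emph{Reduction to a ring.} Keep only the checks within distance $d$ of the
cycle, and let $\Delta_{\ell,d}$ be the corresponding partial sum. It suffices
to prove the estimates for $\Delta_{\ell,d}$, uniformly in $d$.

Sum out the trees attached to the cycle, and absorb the $(1+\rho)$th powers of
their normalisations into the law of their syndrome bits. Up to a term
proportional to $\ell$, this turns $\log\bra L^{1+\rho}\ket_0$ into
$\log X_\ell$, where
\[
X_\ell=\E\Big[\sum_{\sigma\in\{\pm1\}^\ell}\prod_{i=1}^\ell
\frac{1+m_i\sigma_i}2\,(1+y_i\sigma_i\sigma_{i+1})\Big]^{1+\rho},
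\qquad\sigma_{\ell+1}=\sigma_1 .
\]
Here $m_i$ is the mean of the $i$th ring variable given its own trees. The
coupling $y_i$ is the uniform sign of the $i$th ring check times $k-2$ incoming
means. All these variables are independent, their laws do not depend on $i$ or
$\ell$, and $y_i$ is symmetric.

By induction on the depth, every mean lies within $k^{-2}$ of $\theta$. Indeed,
the check messages are then $O(t)$, so the next mean is $\theta+O(kt)$. In
particular $y_i^2=(1+o_k(1))t^2\theta^{-4}$.

The truncated graphs have the same universal cover for all $\ell$. So
by~\eqref{eq:cover}, $\sum_T\tilde\lambda(T)$ is also proportional to $\ell$.
Thus $\Delta_{\ell,d}-\log X_\ell$ is proportional to $\ell$. Moreover
$\Delta_{\ell,d}\to0$ as $\ell\to\infty$, since only sets of size at least
$\ell$ contribute.

\emph{A trace formula.} One step of the $2\times2$ transfer matrix sends the
function $1+\xi\sigma$ to $g(\xi)(1+f(\xi)\sigma)$, where
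\[
g(\xi)=1+m\xi,\qquad f(\xi)=y\,\frac{m+\xi}{1+m\xi}.
\]
Its determinant is $g^2f'$. Let $g_\ell,f_\ell$ be the corresponding functions
for the product of $\ell$ steps, and let $\xi_*$ be the fixed point of $f_\ell$
in the unit disc. The product has eigenvalues $g_\ell(\xi_*)$ and
$g_\ell(\xi_*)f_\ell'(\xi_*)$. Hence
$X_\ell=\E[g_\ell^{1+\rho}(1+f_\ell')^{1+\rho}]$, evaluated at $\xi_*$.

For $q\ge0$ define $\mcL_q\varphi=\E[g^{1+\rho}(f')^q\,\varphi\circ f]$. We
regard $\mcL_q$ as a matrix in the monomial basis:
\begin{equation}\label{eq:col}
\mcL_q\xi^r=\E[y^{q+r}]\;
\E\big[(1-m^2)^q(m+\xi)^r(1+m\xi)^{1+\rho-2q-r}\big].
\end{equation}
Use the norm $\|B\|=\sum_{i,r}2^{r-i}|B_{ir}|$, which is submultiplicative and
bounds the trace. Column $r$ vanishes if $q+r$ is odd. By Cauchy's estimate on
$|\xi|=1$, it has norm at most $C(Ct)^{q+r}$. Summing the diagonal entries gives
\[
\Tr\mcL_q^\ell=\E\oint_{|\xi|=1}
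\frac{g_\ell^{1+\rho}(f_\ell')^q}{\xi-f_\ell(\xi)}\frac{d\xi}{2\pi i}
=\E\,\frac{g_\ell^{1+\rho}(f_\ell')^q}{1-f_\ell'}\bigg|_{\xi_*}.
\]
Therefore $X_\ell=\sum_qd_q\Tr\mcL_q^\ell$, where
$\sum_qd_qs^q=(1-s)(1+s)^{1+\rho}$. The $d_q$ are bounded, with $d_0=1$,
$d_1=\rho$ and $d_2=-\frac12(1+\rho)(2-\rho)$.

\emph{The leading eigenvalues.} Consider a block matrix
$\left(\begin{smallmatrix}b&\beta\\ \gamma&B\end{smallmatrix}\right)$ with
scalar $b\ge c$, with $\|\gamma\|\le C$, and with $\|\beta\|+\|B\|=O(t^2)$. By
contraction, the equation $v=(\gamma+Bv)/(b+\beta v)$ has a solution
$v=\gamma/b+O(t^2)$. Conjugation by
$\left(\begin{smallmatrix}1&0\\v&I\end{smallmatrix}\right)$ makes the matrix
block triangular. Its diagonal blocks are $b+\beta v$ and $B-v\beta$, and the
latter has norm $O(t^2)$.

Applied to $\mcL_0$, this splits off an eigenvalue $\nu_0=1+O(t^2)$. In the
remaining block, column $2$ is $O(t^2)$ and the other columns total $O(t^4)$.
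By~\eqref{eq:col}, its $(2,2)$ entry is
\[
t^2\theta^{-4}\Big[1+2(\rho-1)\theta^2+\tbinom{\rho-1}2\theta^4
-\tbinom{\rho+1}2\theta^4+o_k(1)\Big]=ut^2(u+2\rho+o_k(1)).
\]
Dividing by $t^2$ and splitting again gives an eigenvalue
$\nu_1=ut^2(u+2\rho+o_k(1))$ and a remainder of norm $O(t^4)$. In the same way,
$\mcL_2$ splits into an eigenvalue $\nu_3=ut^2(u+o_k(1))$ and a remainder of
norm $O(t^4)$.

The $(1,1)$ entry of $\mcL_1$ is $\nu_2=ut^2(u+\rho-1+o_k(1))$. After
multiplying column $1$ by $t$ and row $1$ by $1/t$, the other entries have total
norm $O(t^3)$. Hence
$|\Tr\mcL_1^\ell-\nu_2^\ell|\le(|\nu_2|+Ct^3)^\ell-|\nu_2|^\ell$. Finally,
$\|\mcL_q\|\le(Ct)^{\max(q,4)}$ for $q\ge3$. Altogether,
\[
X_\ell=\nu_0^\ell+\nu_1^\ell+\rho\Tr\mcL_1^\ell+d_2\nu_3^\ell
+O\big((Ct^4)^\ell\big).
\]
Since $\Delta_{\ell,d}\to0$ as $\ell\to\infty$, we must have
$\Delta_{\ell,d}=\log(X_\ell/\nu_0^\ell)$. The first two assertions follow.

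If $2u_0+3\rho_0>1$, then $u_0+2\rho_0>\max(u_0,|u_0+\rho_0-1|)$. So
$X_\ell-\nu_0^\ell\ge\nu_1^\ell/2$ for all $\ell\ge\ell_0$, with $\ell_0$
independent of $k$. Lemma~\ref{lem:sign} covers the finitely many
$\ell<\ell_0$.
\end{proof}

\section{Codes with arbitrary cycles}\label{sec:all}

Cycles in an arbitrary code may overlap heavily. We show that their
contributions nevertheless add, with errors that can be charged to the cycles
themselves.

\begin{proposition}\label{prop:cycles}
Let $\rho$ be near $\rho_0$. For every regular $(k,j)$ code,
\[
\Psi-M\psi=\sum_{\text{\rm double pairs }\{a,b\}}\Delta_{ab}
+\sum_{\ell\ge3}N_\ell\,(\Delta_\ell+\eta_\ell),
\]
where $\Delta_{ab}\ge ct^4$ and $|\eta_\ell|\le t^{2.1\ell}$.
\end{proposition}

\begin{proof}
We sort the terms of~\eqref{eq:Delta}.

\emph{Sets with one cycle.} Let $\gamma$ be a cycle of length $\ell\ge3$. There
is a covering map from $G_\ell$ onto the component of $\gamma$ that sends the
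cycle of $G_\ell$ bijectively to $\gamma$. Let $\tilde T\subset G_\ell$ be
connected and contain the cycle, and let $T$ be its image.

Suppose $\gamma$ is the only cycle of $G[T]$. Then $\gamma$ generates the
fundamental group of $G[T]$, so $G[T]$ lifts isomorphically and $\tilde T$ is
its lift. Each such $T$ thus occurs exactly once. Consequently the sum of
$\Delta(T)$ over these $T$ is $\Delta_\ell$, minus the terms
$\Delta(\tilde T)$ whose image has several cycles.

For a given image $T$, there are at most $D^{O(m)}$ pairs $(\gamma,\tilde T)$
with $|\tilde T|=m$, and $m\ge|T|\ge3$. Each has
$|\Delta(\tilde T)|\le2t^{1.9m}$. We assign these corrections to $T$. They
total at most $t^{1.8|T|}$.

\emph{Sets with several cycles and no double pair.} Let $g\ge3$ be the length
of a shortest cycle in $G[T]$. We claim that $|T|\ge5g/4$. If two cycles share
at most one node, then $|T|\ge2g-1$. Otherwise two nodes are joined by three
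internally disjoint paths, which have at least $3g$ edges in total. At most two
checks have degree three in this subgraph, so $2|T|+2\ge3g$. Both cases give
the claim.

If $T$ is not sparse, then $|T|\ge3g$. To see this, take a minimal
$S\subseteq T$ that violates the defining inequality. Each check of $S$ shares
more than $k/200$ variables with the rest of $S$. Non-backtracking walks of
$\lfloor(g-1)/2\rfloor$ steps from a check have distinct ends. Hence
$|S|\ge(k/200-1)^{\lfloor(g-1)/2\rfloor}\ge3g$.

Now $|\Delta(T)|\le2t^{1.9|T|}$ if $T$ is sparse, and
$|\Delta(T)|\le2t^{0.92|T|}$ in general. In both cases, $\Delta(T)$ and the
corrections assigned to $T$ total at most $t^{2.1g+0.1|T|}$. Charge them to a
shortest cycle of $G[T]$. A cycle of length $g$ then receives at most
$t^{2.1g}$ in all.

\emph{Double pairs.} Let $a,b$ share $s\ge2$ variables. Put $J=sut^2$ and
$\bar u=(1+u)^s-1\ge su$, so that $\mu_{ab}:=\mu(\{a,b\})=t^2(1+\bar u)$. Up to
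a constant, which does not affect $\chi$, the trial function on this pair is
$(z_a+z_b)\operatorname{artanh}t+Jz_az_b$. Use
$e^{yz}=\cosh y\,(1+z\tanh y)$. Up to $O(k^Ct^4\mu_{ab})$, the M\"obius
transforms of $\log\bra e^{\rho W}\ket$ and $\log\bra e^{(1+\rho)W}\ket_0$ at
$\{a,b\}$ are, respectively,
\begin{gather*}
\tfrac12\rho^2J^2+(\rho^3+2\rho^2)t^2J+\rho J\mu_{ab}
+\rho^2t^2(\mu_{ab}-t^2),\\
\tfrac12(1+\rho)^2J^2+(1+\rho)^3t^2J .
\end{gather*}
With the same error, then,
$\chi(\{a,b\})=\rho(1+\rho)t^4[(su+\rho)\bar u-s^2u^2/2]$.

Two checks sharing one variable have $L=(1+tz_a)(1+tz_b)+ut^2z_az_b$. Expanding
in the last term shows that their weight $\lambda$ is
\begin{equation}\label{eq:l2}
\lambda_2=\rho(1+\rho)t^4(\rho u+u^2/2)+O(t^6).
\end{equation}
Also $\tilde\lambda(\{a,b\})=s\lambda_2+O(t^5)$. Since
\[
(su+\rho)\bar u-\tfrac12s^2u^2-s(\rho u+\tfrac12u^2)
\ge\tfrac12(s-1)u\bar u,
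\]
we obtain $\Delta(\{a,b\})\ge ct^2\mu_{ab}\ge ct^4$.

\emph{Larger sets containing a double pair.} Charge such a set $T$ to a double
pair $\{a,b\}\subset T$ with the largest $\mu_{ab}$. No other pair in $T$ has a
larger moment. The terms $\tilde\lambda(T)$, the corrections from the first
step, and the terms $\chi(T)$ with $|T|\ge5$ charge each pair $O(t^{4.5})$ in
total. It remains to bound $\chi(T)$ from below for $|T|=3,4$.

Regard each $v_S$ as a power series in the $z_a$, and replace $z$ by $\zeta z$.
By Lemma~\ref{lem:cluster}(a) and $(*)$, $\chi(T)$ is analytic and bounded by
$1$ for $|\zeta|\le t^{-0.92}$. Its terms of degree at least five therefore sum
to $O(t^{4.6})$ at $\zeta=1$.

There are boundedly many terms of lower degree. Each is a bounded multiple of a
product of coefficients of monomials, times the joint cumulant of these
monomials. Together the monomials involve every check of $T$. Some check then
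occurs exactly once, so the cumulants under $\bra\cdot\ket_0$ vanish. A
coefficient of degree $i$ is $O(kt^i)$, except for the coefficients $t^{2.9}$
and $t^{3.8}$. Expanding the remaining cumulants in moments gives three kinds
of terms.
\begin{itemize}
\item The term linear in $v_T$ is $\rho(1+\rho)t^{2.9}\mu(T)$ if $|T|=3$, and
$\rho(1+\rho)t^{3.8}\mu(T)$ if $|T|=4$.
\item The other terms of degree three occur only for $|T|=3$. They are
$O(kt^3)(\mu(T)+t\mu_{ab})$.
\item The other terms of degree four are $O(t^{3.9})(\mu(T)+\mu_{ab}+t)$,
because each product of moments contains the moment of $T$, of a pair, or of a
single check.
\end{itemize}
The first term is positive and absorbs all other multiples of $\mu(T)$. Thus
$\chi(T)\ge-t^{4.5}-t^{3.5}\mu_{ab}$. A pair lies in at most $k^C$ such sets,
and $\mu_{ab}\ge t^2$. So the negative charges to $\{a,b\}$ total
$o_k(1)t^2\mu_{ab}$, which $\Delta(\{a,b\})$ absorbs.
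\end{proof}

\paragraph{Irregular columns.}
Suppose the column weights $j_v\le k^2$ have mean $j$ but are not all equal.
Proposition~\ref{prop:sp} did not use regularity. The proof of
Proposition~\ref{prop:cycles} still applies after two changes: $M\psi$ becomes
the right side of~\eqref{eq:cover}, and $G_\ell$ becomes the unicyclic cover of
$G$ associated with $\gamma$.

Single checks contribute to~\eqref{eq:cover} as before. Pairs contribute an
additional
\[
\lambda_2\sum_v\Big[\tbinom{j_v}2-\tbinom j2\Big]
=\tfrac12\lambda_2\sum_v(j_v-j)^2 .
\]
The terms of size $m\ge3$ attached to a check or to a cycle change only if a
variable with $j_v\ne j$ lies within distance $m$ of it. This costs at most
$\sum_{m\ge3}D^{O(m)}t^{1.9m}\le t^5$ per such variable. By~\eqref{eq:l2},
Proposition~\ref{prop:cycles} therefore holds with one more term, at least
$ct^4$, for each variable with $j_v\ne j$.

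\paragraph{Upper bounds in Theorem~\ref{thm:main}.}
In case (i), Lemma~\ref{lem:ring} and Proposition~\ref{prop:cycles} give
$\Psi\ge M\psi+\sum_{\ell\ge2}t^{3\ell}N_\ell$. Here we used that a double pair
carries at most $k^2$ cycles of length two. Since
$e_0(\rho)-\alpha\psi(\rho)\le\ERS$, Proposition~\ref{prop:sp} yields
\[
-\log P_e(H)\le N\ERS-\sum_{\ell\ge2}t^{3\ell}N_\ell+3N^{2/3}.
\]
Hence $\Eb\le\ERS$, and only locally tree-like sequences can attain $\ERS$.

In case (ii), Lemma~\ref{lem:sign} shows that $\ell$ exists and is odd. Assume
$\Gamma_\ell<0$. Delete an edge from each cycle shorter than $\ell$, and all
edges at variables with $j_v\ne j$. At most $\tau_\ell N$ cycles of length
$\ell$ remain. Each of these defects accounts for at most $D^{\ell+1}$ destroyed
cycles of length $\ell$. Each also contributes at least $ck^{-2}t^{2\ell-2}$ to
$\Psi$, which outweighs those cycles. Since $N_m\le ND^m$, all cycles longer
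than $\ell$ contribute $o_k(1)t^{2\ell}N$. Thus
\[
\Psi\ge M\psi-(1+o_k(1))|\Gamma_\ell|(ut^2)^\ell\tau_\ell N,
\]
and Proposition~\ref{prop:sp} gives the upper bound on $\Eb-\ERS$.

\section{Average error exponent and matching codes}\label{sec:average}

\subsection{Ensembles with a planted subgraph}

Fix $\epsilon\in(0,1]$. In this section, constants and the lower bound on $k$
may depend on $\epsilon$. Start from any simple Tanner graph on $N$ variables
and $M$ checks, with variable degrees at most $(1-\epsilon)j$ and check degrees
at most $(1-\epsilon)k$. Add free sockets to bring the degrees up to $j$ and
$k$, and match these sockets uniformly at random. Let $H$ be the adjacency
matrix modulo two. The case $\epsilon=1$ is the usual ensemble.

By the standard factorial moment computation~\cite{bollobas}, the number of
repeated edges is asymptotically Poisson, with mean bounded in $N$. So the graph
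is simple with probability bounded away from zero. Let $\mcE$ now be the event
that the graph is simple and the minimum distance exceeds $\omega N$.

For a set $S$ of checks, let $d(S)$ be its number of free sockets minus the
number of variables joined to $S$ by random edges only. This quantity is
additive over components. For $B_0\subseteq B$ we have
\begin{equation}\label{eq:unique}
|\partial B|\ge\epsilon k|B\setminus B_0|-2\big(d(B)-d(B_0)\big).
\end{equation}
Indeed, let $f$ be the number of free sockets of $B\setminus B_0$, and let $X$
be the set of variables joined to $B$ only through these sockets. Then
$|X|\ge f-d(B)+d(B_0)$, and at least $2|X|-f$ members of $X$ are joined to $B$
exactly once.

Call $S$ \emph{crowded} if $d(S)>\epsilon k|S|/4$. Call $T$ \emph{clean} if it
has no crowded subset. By~\eqref{eq:unique}, clean sets satisfy
$\mu(T)\le t^{\epsilon|T|/2}$. Put
\[
s_0=\Big\lfloor\frac{\epsilon^2N}{50k}\Big\rfloor,\qquad
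\mcY=1+\sum_{S\ {\rm crowded},\ |S|\le s_0}e^{2|S|}.
\]

\begin{lemma}\label{lem:exp}
$\E\mcY\to1$ as $N\to\infty$. If $\omega$ is small enough, independently of
$k$, then the minimum distance exceeds $\omega N$ with probability tending to
one.
\end{lemma}

\begin{proof}
Expose one by one the free sockets of a set of $s\le s_0$ checks. Each meets a
variable already joined to the set with probability at most $2ks/(\epsilon N)$.
So the set is crowded with probability at most $\xi_s^{\epsilon ks/4}$, where
$\xi_s=8eks/(\epsilon^2N)<1/2$. Hence
\[
\E\mcY-1\le\sum_{s\le s_0}\big[(e^3N/s)\,\xi_s^{\epsilon k/4}\big]^s
\le\sum_{s\le s_0}\xi_s^s\to0 .
\]
The same argument applies with checks and variables exchanged, because
$js/M=ks/N$. With~\eqref{eq:unique}, it excludes non-zero codewords of weight
at most $s_0$.

Now take a word of weight between $s_0$ and $\epsilon N/2$. The fraction $q$ of
free variable sockets on which it equals one lies in $[c/k,1/2]$. Replacing the
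random arrangement of these ones by independent Bernoulli$(q)$ bits costs a
factor at most $kM+1$. The word is therefore a codeword with probability at
most
\[
(kM+1)\Big(\frac{1+(1-2q)^{\epsilon k}}2\Big)^M\le e^{-c'N}.
\]
Take $\omega<\epsilon/2$ with $h(\omega)<c'$.
\end{proof}

We also require $\omega<p/2$ and $h(\omega)<\frac12R\log2$. Define
\[
W'=\log\sum_{T\ \rm clean}\mu(T)z^T=\sum_{S\ \rm connected}w'_S .
\]
By Lemma~\ref{lem:cluster}(a), $|w'_S|\le t^{\epsilon|S|/3}$ and
$|W'|\le Mt^{\epsilon/4}$. The term $w'_S$ is determined by the noise and the
edges at $S$.

\begin{proposition}\label{prop:ach}
For $\rho\in[0,1]$ and large $N$,
\[
\E[P_e(H)1_{\mcE}]\le Ce^{-Ne_0(\rho)}\,\E\big[\mcY\bra e^{\rho W'}\ket\big].
\]
\end{proposition}

\begin{proof}
Additive errors $e^{-cN}$ may be ignored below, since
$\bra e^{\rho W'}\ket\ge e^{-o_k(1)N}$.

\emph{Step 1: two noise vectors.} For any $\zeta>0$, the indicator that $n$ is
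wrongly decoded is at most
\[
\zeta^\rho+\zeta^{\rho-1}\sum_{n'\ne n:\,Hn'=Hn}P_x(n')/P_x(n),
\]
as one sees by considering $\zeta\ge1$ and $\zeta<1$. Choose
$\zeta=2^{-M}e^{W'(n)}/P_x(n)$. Let $n,n'$ be independent with law $P_x$, and
put $y=n+n'$. On $\mcE$ we obtain
\[
e^{Ne_0(\rho)}P_e(H)\le\bra e^{\rho W'}\ket+
\big\bra2^M1\{Hy=0,\ |y|>\omega N\}\,e^{-(1-\rho)W'(n)}\big\ket .
\]
The words with $|y|>(1-\omega)N$ contribute at most
$2^{M-N}e^{(h(\omega)+o_k(1))N}\le e^{-cN}$. Let $I$ be the event
$\omega N<|y|\le(1-\omega)N$.

By Lemma~\ref{lem:cluster}(b), $e^{-(1-\rho)W'}=\sum_UK(U)$ with
$|K(U)|\le t^{\epsilon|U|/4}$. The weight $K(U)$ is determined by $n$ and the
edges at $U$. Let $\Phi=\sum_{|U|\le s_0/2}K(U)$. The omitted terms total at
most $e^{-cN}$, so $\Phi$ is within a factor two of $e^{-(1-\rho)W'}$. In
particular it is positive, and we may drop the restriction to $\mcE$. It
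remains to bound
\begin{equation}\label{eq:J}
\E\big\bra1_I\,\Phi(n)\,2^M1\{Hy=0\}\big\ket
=\sum_T\E\big\bra1_I\,\Phi(n)\,z^T(y)\big\ket .
\end{equation}

\emph{Step 2: large sets cancel.} Suppose $m=\min(|T|,M-|T|)>s_0$. Fix $n,n'$
satisfying $I$ and a set $U$ with $|U|\le s_0/2$, and expose the edges at $U$.
Among the unexposed variable sockets, the fraction $q$ on which $y=1$ lies in
$[\epsilon\omega/2,1-\epsilon\omega/2]$.

Pair at least $\epsilon km/2$ unexposed sockets of checks in $T$ with unexposed
sockets of checks outside $T$. Exchanging the partners of two paired sockets
preserves the law of the matching. It reverses $z^T(y)$ if the partners carry
different values of $y$. So the conditional mean of $z^T(y)$ is bounded in
modulus by the probability that all pairs agree. This is at most
\[
(kM+1)\,(1-2q(1-q))^{\epsilon km/2}\le(kM+1)e^{-ckm}.
\]
There are at most $2(Ck)^m$ sets $T$ for each $m$, and
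$\sum_U|K(U)|\le e^{o_k(1)N}$. These sets therefore contribute at most
$e^{-cN}$ to~\eqref{eq:J}.

\emph{Step 3: reduction to small sets.} Replacing $T$ by its complement
multiplies $z^T(y)$ by $(-1)^{j|y|}$. The remaining terms are thus those with
$|T|\le s_0$, multiplied by $1+(-1)^{j|y|}$. There are $e^{o_k(1)N}$ of them,
and $I$ fails with probability at most $e^{-cN}$. So we may remove $1_I$.

Now average over $n'$. For odd $j$, the terms with the factor $(-1)^{|y|}$
acquire $\theta^{N-|\partial T|}\le\theta^{N/2}$ and are negligible. Hence
\eqref{eq:J} is at most
\[
2\,\E\bra\Phi\,|A|\ket+e^{-cN},\qquad
A=\sum_{|T|\le s_0}\mu(T)z^T(n).
\]
The proposition follows once we show that $|A|\le2\mcY e^{W'}$.

\emph{Step 4: small sets.} Write $T=B\cup T_1$, where $B$ is the union of the
components that are not clean. For fixed $B$, the set $T_1$ ranges over the
clean sets of size at most $s_0-|B|$ that avoid $B$ and its neighbours. We claim
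that $|\sum_{T_1}\mu(T_1)z^{T_1}|\le2e^{W'+|B|}$.

If $|B|\le s_0/2$, removing the size restriction costs $e^{-cN}$. The logarithm
of the unrestricted sum is $W'$ minus the terms $w'_S$ that meet $B$ or its
neighbours, and these total at most $|B|$. If $|B|>s_0/2$, the trivial bound
$(1+t^{\epsilon/2})^M\le e^{W'+|B|}$ suffices. This proves the claim.

Let $B_0\subseteq B$ maximise $d(S)-\epsilon k|S|/4$. If $B\ne\emptyset$, then
$B_0$ is crowded and meets every component of $B$. By maximality
and~\eqref{eq:unique}, $\mu(B)\le t^{\epsilon|B\setminus B_0|/2}$. Every
component of $B\setminus B_0$ is adjacent to $B_0$. For fixed $B_0$, therefore,
\[
\sum_Be^{|B|}\mu(B)\le e^{|B_0|}
\exp\Big(D|B_0|\sum_{m\ge1}(e^2Dt^{\epsilon/2})^m\Big)\le e^{2|B_0|}.
\]
Summing over $B_0$ gives $|A|\le2\mcY e^{W'}$.
\end{proof}

\subsection{Evaluation of the bound}

By $(*)$, $\log\bra e^{\rho W'}\ket=\sum_T\chi'(T)$ with
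$|\chi'(T)|\le t^{\epsilon|T|/4}$. If $T$ is clean and sparse, then
$\chi'(T)=\lambda(T)$.

Fix $L\ge2$ and $\eta>0$. Call a cycle \emph{accidental} if it has length at
most $L$ and uses a random edge; repeated edges count as cycles of length one.
In this paragraph and the next, constants may depend on $k$ and $L$. A cycle
with $i$ random edges can be placed in $O(N^i)$ ways, each of probability
$O(N^{-i})$. Hence, for $m\le c_1N$, the expected number of families of $m$
disjoint accidental cycles is at most $C_1^m/m!$. As the degrees are bounded,
\begin{equation}\label{eq:super}
\frac1N\log\Pr(\text{more than $\eta N$ accidental cycles})\to-\infty .
\end{equation}
Since $\mcY\bra e^{\rho W'}\ket\le e^{O(N)}$, this event is negligible in
Proposition~\ref{prop:ach}.

On its complement we can remove all accidental cycles. Switch a random edge of
such a cycle with a distant random edge that lies on no such cycle, and repeat.
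This creates no new accidental cycle, and each switching changes
$\sum_T\chi'(T)$ by $O(1)$. Let $\eta\to0$ and use Lemma~\ref{lem:exp}. We
conclude that it suffices to bound $\sum_T\chi'(T)$ on graphs with no
accidental cycle.

\begin{proof}[Proof of Theorem~\ref{thm:av}]
Take $\epsilon=1$ and $\rho=\rho_*$. Conditioned on being simple, the graph is
uniform, and Lemma~\ref{lem:exp} gives the claim on the minimum distance. With
no accidental cycle, every connected set of size at most $L$ spans a tree, so it
is clean and sparse. By~\eqref{eq:psi}, $M^{-1}\sum_T\chi'(T)\to\psi$ uniformly
as $L\to\infty$. Proposition~\ref{prop:ach} gives
\begin{equation}\label{eq:avg}
\E[P_e\mid\mcE]\le e^{-N\ERS+o(N)}.
\end{equation}

Conversely, \eqref{eq:Delta} gives $\Psi=M\psi+o(N)$ for every locally
tree-like sequence, uniformly in $\rho$. Proposition~\ref{prop:sp} then gives
$P_e\ge e^{-N\ERS-o(N)}$. By~\eqref{eq:super}, for each $\eta>0$ the event
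$P_e<e^{-N(\ERS+\eta)}$ has superexponentially small probability. Also
$P_e\ge p^N$ always. These two facts give $Q_r\ge-\ERS$ for either sign of $r$.
Jensen's inequality and~\eqref{eq:avg} give $Q_r\le-\ERS$ for $r\le1$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
The bound $\Eb\ge\ERS$ follows from~\eqref{eq:avg}. This completes case (i).

For case (ii), take any $\ell\ge3$ with $\Gamma_\ell<0$ and a small
$\epsilon>0$. Choose a graph as in the definition of $\tau_\ell$, with at least
$(1-\epsilon)\tau_\ell$ cycles of length $\ell$ per variable. Delete each edge
independently with probability $2\epsilon$. Then isolate every variable of
degree above $(1-\epsilon)j$ and every check of degree above $(1-\epsilon)k$.
Each cycle of length $\ell$ survives with probability at least
$(1-2\epsilon)^{2\ell}-o_k(1)$. So some outcome keeps at least
$(1-5\ell\epsilon)\tau_\ell$ such cycles per variable. Plant as many disjoint
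copies of this outcome as fit into $N$ variables and $M$ checks.

Take $\rho=\rho_*$ and $L=\lceil12\ell/\epsilon\rceil$, and consider a
completed graph with no accidental cycle. It has no cycle shorter than $\ell$,
and so no double pair. In a set of at most $L$ checks, each check shares fewer
than $L$ variables with the others. Such a set is sparse and clean for large
$k$, so $\chi'=\lambda=\chi$ on it. Larger sets contribute $O(t^{2.5\ell})N$ to
both $\sum\chi'$ and $\sum\chi$. Proposition~\ref{prop:cycles} and
Lemma~\ref{lem:ring} now give
\[
\sum_T\chi'(T)\le M\psi-(1-5\ell\epsilon-o_k(1))\,
|\Gamma_\ell|(ut^2)^\ell\tau_\ell N .
\]
Since $\Pr(\mcE)$ is bounded away from zero, Proposition~\ref{prop:ach} supplies
regular codes whose exponent is at least
\[
\ERS+(1-5\ell\epsilon-o_k(1))\,|\Gamma_\ell|(u_0\theta_0^{2k})^\ell\tau_\ell .
\]
With Lemma~\ref{lem:sign}, this proves $\Eb>\ERS$. Letting $k\to\infty$ and
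then $\epsilon\to0$ gives the lower bound in the asymptotic formula.

It remains to evaluate $\tau_3$. When there is no double pair, a cycle of
length three through a variable $v$ is determined by three choices: two checks
at $v$, another variable of the first check, and another check at that
variable. Hence $\tau_3\le\frac13\binom j2(k-1)(j-1)\le j^3k/6$.

For the lower bound we use the graph of an array code~\cite{fan}. Choose a
prime $q=(1-o_k(1))k$ with $j\le q\le k$. Take as variables the points of
$\mathbb F_q^2$, and as checks the $jq$ lines in $j$ fixed directions. Add
isolated variables so that $N=kq$. There is no double pair. Any three
non-concurrent lines of different directions form a cycle, so
$N_3=\binom j3q^2(q-1)=(1-o_k(1))Nj^3k/6$.
\end{proof}

\section{Discussion}\label{sec:disc}

For large fixed connectivity and rates between the critical rate and capacity,
we have shown that the average exponent of~\cite{smsk} is also the reliability
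exponent when $2u_0+3\rho_0>1$, and is not when $2u_0+3\rho_0<1$. In both
phases, by~\eqref{eq:psi}, the best code falls short of the unconstrained
sphere-packing exponent by
$(1+o_k(1))\frac12\alpha\rho_0(1+\rho_0)\theta_0^{2k}$.

The transition occurs when a negative eigenvalue of the ring overtakes the
leading positive correction. As the boundary is approached from the second
phase, the length of the useful cycles diverges, by Lemma~\ref{lem:sign}. Codes
with a positive density of such cycles are superexponentially rare in the
ensemble. This is why no fixed moment $r\le1$ selects them.

The results have limits. We have not estimated $k_0(R,p)$, and the proofs do not
cover small connectivities such as $(6,3)$. The gain from cycles is
exponentially small in $k$ and refers to optimal decoding. We have not treated
the boundary $2u_0+3\rho_0=1$, nor the leading term on the curves
$\Gamma_\ell=0$, and we have not evaluated $\tau_\ell$ for $\ell\ge5$. Rates at
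or below the critical rate need a different converse.

\begin{thebibliography}{99}
\bibitem{gallager68} R G Gallager (1968) \emph{Information Theory and Reliable
Communication}, Wiley
\bibitem{sgb} C E Shannon, R G Gallager and E R Berlekamp (1967)
\emph{Inform. Control} \textbf{10} 65
\bibitem{gallager63} R G Gallager (1963) \emph{Low-Density Parity-Check Codes},
MIT Press
\bibitem{miller} G Miller and D Burshtein (2001) \emph{IEEE Trans. Inf. Theory}
\textbf{47} 2696
\bibitem{ksns} Y Kabashima, N Sazuka, K Nakamura and D Saad (2001)
\emph{Phys. Rev. E} \textbf{64} 046113
\bibitem{smsk} N S Skantzos, J van Mourik, D Saad and Y Kabashima (2003)
Average and reliability error exponents in low-density parity-check codes,
arXiv:cond-mat/0304520
\bibitem{mora} T Mora and O Rivoire (2006) Statistical mechanics of error
exponents for error-correcting codes, arXiv:cond-mat/0606696
\bibitem{bklm} D Burshtein, M Krivelevich, S Litsyn and G Miller (2002)
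\emph{IEEE Trans. Inf. Theory} \textbf{48} 2437
\bibitem{wiechman} G Wiechman and I Sason (2005) On the parity-check density and
achievable rates of LDPC codes, arXiv:cs/0505078
\bibitem{montanari} A Montanari (2004) Tight bounds for LDPC and LDGM codes
under MAP decoding, arXiv:cs/0407060
\bibitem{haroutunian} E A Haroutunian (1968) \emph{Probl. Peredachi Inf.}
\textbf{4}(4) 37
\bibitem{macris} N Macris and M Vuffray (2013) The Bethe free energy allows to
compute the conditional entropy of graphical code instances: a proof from the
polymer expansion, arXiv:1310.1294
\bibitem{weigt} M Weigt and R Monasson (1996) \emph{Europhys. Lett.}
\textbf{36} 209
\bibitem{lucibello} C Lucibello, F Morone and T Rizzo (2014)
\emph{Phys. Rev. E} \textbf{90} 012140
\bibitem{ruelle} D Ruelle (1976) \emph{Invent. Math.} \textbf{34} 231
\bibitem{ruozzi} N Ruozzi (2012) The Bethe partition function of
log-supermodular graphical models, \emph{Adv. Neural Inf. Process. Syst.}
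\textbf{25}
\bibitem{csikvari} P Csikv\'ari (2016) Extremal regular graphs: the case of the
infinite regular tree, arXiv:1612.01295
\bibitem{kp} R Koteck\'y and D Preiss (1986) \emph{Commun. Math. Phys.}
\textbf{103} 491
\bibitem{bollobas} B Bollob\'as (1980) \emph{European J. Combin.} \textbf{1} 311
\bibitem{fan} J L Fan (2000) Array codes as low-density parity-check codes,
\emph{Proc. 2nd Int. Symp. on Turbo Codes} 543
\end{thebibliography}
\end{document}
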